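\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\x}{\mathbf x}
\newcommand{\aA}{\mathcal A}
\newcommand{\EE}{\mathcal E}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\OO}{\mathcal O}
\newcommand{\PP}{\mathcal P}
\newcommand{\VV}{\mathcal V}
\newcommand{\YY}{\mathcal Y}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\bb}{\mathfrak b}
\newcommand{\cc}{\mathfrak c}
\newcommand{\nn}{\mathfrak n}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\newcommand{\go}{\rightsquigarrow}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\ad}{ad}

\theoremstyle{plain}
\newtheorem*{mta}{Theorem A}
\newtheorem*{mtb}{Theorem B}
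\newtheorem*{mtc}{Theorem C}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}
\title{Approximate controllability of the periodic 3D primitive equations by one generic heat source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the 3D primitive equations on the torus, with full viscosity and heat diffusion and smooth source terms. The control acts only on the temperature and has the form $\alpha(t)\phi$, where $\alpha$ is scalar and the profile $\phi$ is fixed. For a Baire-generic smooth $\phi$, the velocity and the temperature are approximately controllable in any time and in every Sobolev norm. The earlier theorem of Boulvard, Gao, and Nersesyan uses ten controls and the $L^2$-norm. Our generic profile is not explicit, but we give two explicit trigonometric polynomials that together have the same property. For zero source terms, we determine the finite sets of Fourier modes, each taken with both horizontal phases, that control the system. Finally, for zero source terms and generic $\phi$, we deduce exponential mixing when $\alpha$ is a bounded Haar noise.
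\end{abstract}

\tableofcontents
\setcounter{section}{-1}

\section{Introduction}

The \emph{primitive equations} (PEs) describe a rotating stratified fluid in hydrostatic balance. We study them on the torus $\T^3=\R^3/2\pi\Z^3$, with coordinates $(\x,z)=(x,y,z)$:
\begin{gather}
\p_tv+L_1v+(v\cdot\nabla)v+w\,\p_zv+fv^\bot+\nabla P=h_1,\label{0.1}\\
\p_zP+\theta=0,\qquad \diver v+\p_zw=0,\label{0.2}\\
\p_t\theta+L_2\theta+v\cdot\nabla\theta+w\,\p_z\theta=h_2+\eta.\label{0.3}
\end{gather}
Here $v=(v_1,v_2)$ and $w$ are the horizontal and vertical velocities, $\theta$ is the temperature, $P$ is the pressure, $v^\bot=(-v_2,v_1)$, and $f\in\R$. The operators $\nabla$, $\diver$, $\Delta$ always act in $\x$ only, and $L_i=-\nu_i\Delta-\mu_i\p_z^2$ with $\nu_i,\mu_i>0$. We take $v,P,h_1$ even in $z$ and $w,\theta,h_2,\eta$ odd in $z$.

The state of the system is $u=(v,\theta)$. Smooth states form the space $\VV=\VV_1\times\VV_2$, where
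\begin{align*}
\VV_1&=\Big\{v\in C^\infty(\T^3,\R^2): v\text{ is even in }z,\ \int_\T\diver v\,dz=0,\ \int_{\T^3}v=0\Big\},\\
\VV_2&=\{\theta\in C^\infty(\T^3,\R):\theta\text{ is odd in }z\}.
\end{align*}
We write $H^k$ for the closure of $\VV$ in the Sobolev norm $\|\cdot\|_k$, and we assume throughout that $h=(h_1,h_2)\in\VV$. The mathematical theory of the PEs goes back to Lions, Temam, and Wang \cite{LTW92}. Global well-posedness in $H^1$ is due to Cao and Titi \cite{CT}; the periodic problem and higher regularity are treated by Petcu~\cite{Pet}.

Let $\HH\subset\VV_2$ be a finite-dimensional subspace. We call the PEs \emph{approximately controllable by $\HH$-valued controls} if, for any integer $k\ge0$, any $T,\e>0$, $u_0\in H^1$, and $u_1\in H^k$, some $\eta\in L^\infty([0,T],\HH)$ produces a solution with
\[
u(0)=u_0,\qquad \|u(T)-u_1\|_k<\e .
\]
Boulvard, Gao, and Nersesyan \cite[Theorem A]{BGN} proved the case $k=0$ of this property for a space spanned by ten Fourier modes. To reach $k=1$, they added six controls in the velocity equation. They also asked for a precise description of the sets of modes that control the system. Our main result reduces the number of controls to one, which is the least possible.

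\begin{mta}
There is a residual subset $\GG$ of the Fr\'echet space $\VV_2$, independent of $\nu_i,\mu_i,f$, and $h$, with the following property. For every $\phi\in\GG$, system \eqref{0.1}--\eqref{0.3} is approximately controllable by controls $\eta(t)=\alpha(t)\phi$ with $\alpha\in L^\infty([0,T],\R)$.
\end{mta}

The set $\GG$ comes from Baire's theorem, and we do not know whether a single trigonometric polynomial can serve as the profile. The next theorem gives explicit control spaces. For a finite set $\KK\subset\Z^2\times\N$, let $\HH_\KK$ be the span of the functions
\[
\cos(m\cdot\x)\sin pz,\quad \sin(m\cdot\x)\sin pz,\qquad (m,p)\in\KK,
\]
and let $\Lambda_\KK$ be the subgroup of $\Z^3$ generated by the vectors $(m,\pm p)$, $(m,p)\in\KK$.

\begin{mtb}
{\rm(i)} If $\Lambda_\KK=\Z^3$, then the PEs are approximately controllable by $\HH_\KK$-valued controls. If $\Lambda_\KK\ne\Z^3$ and $h=0$, then controllability fails even in the $L^2$-norm.

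{\rm(ii)} The PEs are approximately controllable by controls with values in the span of
\begin{equation}\label{0.4}
\cos x\sin z\quad\text{and}\quad \sin z+\cos y\sin z+\sin x\sin2z+\sin y\sin3z .
\end{equation}
\end{mtb}

Part (i) answers the question of \cite{BGN} for sets containing both horizontal phases of each mode. For example, the following five of the ten modes used there are enough:
\begin{equation}\label{0.5}
\sin z,\quad\cos x\sin z,\quad\sin x\sin z,\quad\cos y\sin z,\quad\sin y\sin z .
\end{equation}

Control of fluids by finitely many forces began with Agrachev and Sarychev \cite{AS05,AS06}, who also obtained results for generic planar domains \cite{AS08}. Shirikyan \cite{Shi} treated the 3D Navier--Stokes system, for which a lattice criterion is given in \cite{Ner}. For the 2D Boussinesq system forced through the temperature, the relevant Lie brackets were computed by F\"oldes, Glatt-Holtz, Richards, and Thomann \cite{FGRT}. Controllability of that system was proved by Glatt-Holtz, Herzog, and Mattingly \cite{GHM}, and with a localized control by Nersesyan and Rissel \cite{NR}. Recently, Lin, Tao, and Wang \cite{LTW26} controlled the 2D Navier--Stokes and MHD systems by two forces in the momentum equation. For the PEs without temperature, Lin, Liu, and Lu \cite{LLL} found a saturating family of four velocity forces. We are not aware of an earlier improvement of \cite[Theorem A]{BGN} for forces acting on the temperature alone.

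We use large controls on short intervals, as in \cite{GHM,BGN}. From \cite{BGN} we take the plan of controlling first the temperature and then the velocity, and a bilinear bracket $\bb$ that produces a new temperature direction from two given ones. This bracket is antisymmetric, so it yields nothing from a single profile. We add three ingredients.
\begin{itemize}
\item A further scaling limit produces a cubic direction $\cc(\phi)$ from $\phi$ alone. Since its degree is odd, it is available with both signs, as in the theory of Jurdjevic and Kupka \cite{JK}.
\item The set of available directions is closed under weak $L^2$-limits, and
\[
N\bb(a\sin Nz,b\cos Nz)\rightharpoonup\tfrac12\Delta(ab)\quad\text{as }N\to\infty .
\]
Thus fast vertical oscillations allow us to multiply amplitudes.
\item Long brackets amplify an oscillating perturbation of $\phi$ that is small in $C^\infty$. For generic $\phi$, a semicontinuity argument in the spirit of Fort \cite{Fort} shows that the limiting directions created in this way are already generated by $\phi$ itself.
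\end{itemize}
The passage from $L^2$ to higher norms is simpler: it follows from stability of smooth solutions and parabolic smoothing.

The same profiles can be used for random forcing. Let $\mathfrak h=1_{[0,1/2)}-1_{[1/2,1)}$ and $q>1$. By a \emph{scalar Haar noise} we mean a process whose restrictions to the intervals $[n,n+1)$ are independent shifted copies of
\begin{equation}\label{0.6}
\alpha(t)=\beta_0+\sum_{j=0}^\infty(j+1)^{-q}\sum_{l=0}^{2^j-1}\beta_{jl}\,\mathfrak h(2^jt-l),\qquad 0\le t<1.
\end{equation}
The random variables $\beta_0,\beta_{jl}$ are independent, with a common Lipschitz density that is supported in $[-1,1]$ and positive at $0$.

\begin{mtc}
Let $\phi\in\GG$ and $\eta(t)=\alpha(t)\phi$, where $\alpha$ is a scalar Haar noise. For each initial state in $H^1$, the linearization of the PEs along the solution is almost surely approximately controllable at time $1$ by $\R\phi$-valued controls. If $h=0$, then the Markov chain $(u(n))_{n\ge0}$ has a unique stationary measure on $H^1$. Its laws converge to that measure exponentially fast in the dual-Lipschitz metric, uniformly for initial states in bounded subsets of $H^1$.
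\end{mtc}

Theorems B and C of \cite{BGN} give these conclusions for ten independent noises. Our contribution to Theorem C is the statement about the linearization. Mixing then follows from the criterion of Kuksin, Nersesyan, and Shirikyan \cite{KNS}, as applied in \cite{BGN}. For other classes of noise, see \cite{Bou,GK,LLL}.

Section \ref{S1} introduces the brackets and states the scaling limits. Section \ref{S2} derives controllability from a saturation property. Sections \ref{S3} and \ref{S4} concern the linearized and the randomly forced equations. Saturation is verified in Section \ref{S5}, and the scaling limits are proved in Section \ref{S6}.

\subsubsection*{Notation}

We write $\|\cdot\|$ and $\lag\cdot,\cdot\rag$ for the norm and scalar product of $L^2$, and set $\N=\{1,2,\dots\}$ and $J_T=[0,T]$. The maps $\pi_1,\pi_2$ send $(v,\theta)$ to $v$ and to $\theta$. For $\xi\in\VV_2$, we set $\hat\xi=(0,\xi)$.

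The operator $\p_z^{-1}$ multiplies $e^{ipz}$ by $1/(ip)$ for $p\ne0$ and annihilates functions independent of $z$.

A \emph{harmonic} is a function $\cos(m\cdot\x)$ or $\sin(m\cdot\x)$ with $m\in\Z^2\setminus\{0\}$. We put $e_{m,p}=e^{im\cdot\x}\sin pz$. Multilinear maps are extended to complex functions, and a complex function is said to belong to a real space if its real and imaginary parts do.

\section{Preliminaries on primitive equations}\label{S1}

Let $\Pi$ be the $L^2$-orthogonal projection onto the closure of $\VV_1$. On a field even in $z$, it changes only the vertical average, from which it removes the mean and the gradient part. For $v\in\VV_1$ and $\theta\in\VV_2$, define
\begin{gather*}
D_vg=v\cdot\nabla g-(\p_z^{-1}\diver v)\,\p_zg,\qquad B(v)=\Pi D_vv,\\
Q\theta=-\nabla\p_z^{-1}\theta,\qquad W\theta=\Delta\p_z^{-2}\theta .
\end{gather*}
Then $Q\theta\in\VV_1$ and $D_{Q\theta}=Q\theta\cdot\nabla+(W\theta)\p_z$. The operator $D_v$ is skew-symmetric in $L^2$ and preserves $\VV_2$. Eliminating $w$ and $P$, we write the PEs as
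\begin{equation}\label{1.1}
\dot u=F(u)+\hat\eta,
\end{equation}
where
\[
F(u)=\big(h_1-L_1v-B(v)-f\Pi v^\bot-Q\theta,\ \ h_2-L_2\theta-D_v\theta\big).
\]
Every control below is bounded and takes values in a finite-dimensional subspace of $\VV_2$. We use the following known result; see \cite{CT} and \cite[Theorems 2.1 and 3.1]{Pet}.

\begin{proposition}\label{P:wp}
Fix $T>0$, a control $\eta$, and an integer $k\ge1$. For $u_0\in H^k$, Eq.~\eqref{1.1} has a unique solution $u(t)=S_t(u_0,\eta)$ in $C(J_T,H^k)\cap L^2(J_T,H^{k+1})$ with $u(0)=u_0$. Its norm in this space is bounded in terms of $\|u_0\|_k$, $T$, and the size of the forces.
\end{proposition}

We can restart the solution at a time when its $H^{k+1}$-norm is bounded and iterate. Hence $S_t(u_0,\eta)\in\VV$ for $t>0$. Moreover, for $t_0>0$, all its Sobolev norms are bounded on $[t_0,T]$, uniformly for $u_0$ in a bounded subset of $H^1$.

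\begin{lemma}\label{L:stab}
Let $u_n,u_0\in\VV$ and $\|u_n-u_0\|\to0$. For any control $\eta$, any $k$, and any $t_0\in(0,T]$, we have $S_t(u_n,\eta)\to S_t(u_0,\eta)$ in $H^k$, uniformly for $t\in[t_0,T]$.
\end{lemma}

\begin{proof}
Put $u(t)=S_t(u_0,\eta)$ and $\delta(t)=S_t(u_n,\eta)-u(t)$. The difference of the transport terms is $D_{\pi_1(u+\delta)}\delta+D_{\pi_1\delta}u$, and the first summand is orthogonal to $\delta$. Therefore
\[
\frac d{dt}\|\delta\|^2+c\|\delta\|_1^2\le C(1+\|u\|_{C^1})\|\delta\|_1\|\delta\| .
\]
The inequalities of Young and Gronwall give $\delta\to0$ in $C(J_T,H^0)\cap L^2(J_T,H^1)$. In particular, $S_{s_n}(u_n,\eta)$ is bounded in $H^1$ for some $s_n\le t_0/2$. So $\delta$ is bounded in $C([t_0,T],H^{k+1})$, and interpolation completes the proof.
\end{proof}

The map $F$ is affine in $\theta$. More precisely, for $\xi\in\VV_2$,
\begin{equation}\label{1.2}
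F(u+\hat\xi)=F(u)+X_\xi(u),\qquad X_\xi(u)=-(Q\xi,\ L_2\xi+D_v\xi).
\end{equation}
The flow of $X_\xi$ is the group $s\mapsto\Phi_{s\xi}$ of affine maps of $\VV$, where
\begin{equation}\label{1.3}
\Phi_\xi(v,\theta)=\big(v-Q\xi,\ \theta-L_2\xi-D_v\xi+\tfrac12D_{Q\xi}\xi\big).
\end{equation}
We introduce a bilinear, a quadratic, and a cubic map:
\begin{align*}
\bb(\xi,\xi')&=D_{Q\xi}\xi'-D_{Q\xi'}\xi\in\VV_2,\\
\nn(\xi)&=B(Q\xi)+\tfrac12QD_{Q\xi}\xi\in\VV_1,\\
\cc(\xi)&=\tfrac12D_{Q\xi}D_{Q\xi}\xi-D_{\nn(\xi)}\xi\in\VV_2 .
\end{align*}
None of them depends on $\nu_i,\mu_i,f$, or $h$. Four applications of \eqref{1.3} give (compare \cite[Lemma 2.5]{BGN})
\begin{equation}\label{1.4}
\Phi_{-\xi'}\circ\Phi_{-\xi}\circ\Phi_{\xi'}\circ\Phi_\xi(u)=u+(0,\bb(\xi,\xi')).
\end{equation}
The expression $F(\Phi_{A\xi}(u))$ is a polynomial in $A$ with coefficients in $\VV$, and
\begin{equation}\label{1.5}
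F(\Phi_{A\xi}(u))=\big(-A^2\nn(\xi)+O(A),\ \tfrac12A^3D_{Q\xi}D_{Q\xi}\xi+O(A^2)\big).
\end{equation}
The linear part of $\Phi_{-A\xi}$ is $M_A(v,\theta)=(v,\theta+AD_v\xi)$, so
\begin{equation}\label{1.6}
M_AF(\Phi_{A\xi}(u))=\big(-A^2\nn(\xi)+O(A),\ A^3\cc(\xi)+O(A^2)\big).
\end{equation}

The next proposition is proved in Section \ref{S6}. Limits \eqref{La}, \eqref{Lb}, and \eqref{Ld} are versions of those in \cite[Proposition 1.2]{BGN}; the additional one is \eqref{Lc}.

\begin{proposition}\label{P:lim}
Let $u\in\VV$, $\xi\in\VV_2$, and $\zeta\in\VV_1$. As $A\to+\infty$, the following limits hold in $L^2$:
\begin{align}
S_{A^{-1}}(u,A\xi)&\to u+\hat\xi,\label{La}\\
S_{A^{-1}}(u+A\hat\xi,0)-A\hat\xi&\to\Phi_\xi(u),\label{Lb}\\
\Phi_{-A\xi}\big(S_{A^{-3}}(\Phi_{A\xi}(u),0)\big)&\to u+(0,\cc(\xi)),\label{Lc}\\
\pi_1S_{A^{-2}}(u+(A\zeta,0),0)-A\zeta&\to\pi_1u-B(\zeta).\label{Ld}
\end{align}
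\end{proposition}

We end this section with some formulas. Since $Qe_{m,p}=ip^{-1}m\,e^{im\cdot\x}\cos pz$ and $We_{m,p}=|m|^2p^{-2}e_{m,p}$, we have
\begin{multline}\label{bmn}
\bb(e_{m,p},e_{n,q})=e^{i(m+n)\cdot\x}\Big[\Big(\frac{q|m|^2}{p^2}+\frac{m\cdot n}q\Big)\sin pz\cos qz\\
-\Big(\frac{p|n|^2}{q^2}+\frac{m\cdot n}p\Big)\cos pz\sin qz\Big].
\end{multline}
In particular,
\begin{equation}\label{bmm}
\bb(e_{m,p},e_{-m,q})=|m|^2(p^{-2}-q^{-2})\,\p_z(\sin pz\sin qz).
\end{equation}
If $\zeta\in\VV_2$ depends only on $z$, then $Q\zeta=0$ and
\begin{equation}\label{bz}
\bb(\xi,\zeta)=(W\xi)\,\p_z\zeta .
\end{equation}
Finally, let $\xi=c(\x)\sin pz$, where $c$ is a harmonic of frequency $m$. Then
\[
D_{Q\xi}Q\xi=-\frac{|m|^2}{2p^2}\nabla(c^2),\qquad D_{Q\xi}\xi=\frac{|m|^2}{2p}\sin2pz .
\]
It follows that $\nn(\xi)=0$ and
\begin{equation}\label{cm}
B(Q\xi)=0,\qquad \cc(\xi)=\frac{|m|^4}{4p^2}\,c(\x)(\sin3pz-\sin pz).
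\end{equation}

\section{Controllability of the nonlinear system}\label{S2}

\subsection{Saturation property and the result}

Let $\ZZ$ be the space of $\xi\in\VV_2$ such that $\int_{\T^2}\xi(\x,z)\,d\x=0$ for every $z$.

\begin{definition}
A subspace $\EE\subset\VV_2$ is \emph{stable} if it is closed in $\VV_2$ for the $L^2$-norm and contains $\bb(\xi,\xi')$ and $\cc(\xi)$ for all $\xi,\xi'\in\EE$. For a finite-dimensional subspace $\HH\subset\VV_2$, let $\HH(\infty)$ be the smallest stable subspace containing $\HH$. We call $\HH$ \emph{saturating} if $\HH(\infty)\supset\ZZ$.
\end{definition}

The weak and strong closures of a subspace coincide. Hence a stable subspace contains every element of $\VV_2$ that is a weak $L^2$-limit of its elements.

We do not require $\HH(\infty)=\VV_2$, because the values of $\bb$ and $\cc$ have zero integral over $\T^2\times(0,\pi)$. The missing functions of $z$ will come from the diffusion.

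\begin{theorem}\label{T:control}
If $\HH$ is saturating, then the PEs are approximately controllable by $\HH$-valued controls.
\end{theorem}

Theorem A follows from this result and Theorem \ref{T:gen}. Theorem B follows from it and Theorems \ref{T:lattice} and \ref{T:two}.

\subsection{Proof of Theorem \ref{T:control}}

For $u,u'\in\VV$, write $u\go u'$ if, for every $\e>0$, there are $\tau\in(0,\e)$ and $\eta\in L^\infty(J_\tau,\HH)$ such that $\|S_\tau(u,\eta)-u'\|<\e$. For fixed $u$, the set of such $u'$ is $L^2$-closed in $\VV$.

By Lemma \ref{L:stab}, each map $S_\tau(\cdot,\eta):\VV\to\VV$ is $L^2$-continuous. Concatenating controls, we see that $\go$ is transitive. For the same reason, if $\tau_n\to0^+$ and $u_n'\to u'\in\VV$ in $L^2$, then
\begin{equation}\label{2.1}
u\go u_n\ \text{ and }\ S_{\tau_n}(u_n,0)\go u_n'\ \text{ for all }n\quad\Longrightarrow\quad u\go u'.
\end{equation}

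\subsubsection{Controllability of the temperature}

\begin{proposition}\label{P:temp}
If $\HH$ is saturating, then $u\go u+\hat\xi$ and $u\go\Phi_\xi(u)$ for all $u\in\VV$ and $\xi\in\VV_2$.
\end{proposition}

\begin{proof}
Let $\FF$ be the set of $\xi\in\VV_2$ such that $u\go u+s\hat\xi$ for all $u\in\VV$ and $s\in\R$. It is an $L^2$-closed subspace of $\VV_2$, and it contains $\HH$ by \eqref{La}.

\emph{Step 1. The space $\FF$ is stable.} By \eqref{Lb} and \eqref{2.1},
\begin{equation}\label{2.2}
u\go\Phi_\xi(u)\qquad\text{for }u\in\VV,\ \xi\in\FF .
\end{equation}
Identity \eqref{1.4} then gives $\bb(\xi,\xi')\in\FF$ for $\xi,\xi'\in\FF$. Next, \eqref{2.2}, \eqref{Lc}, and \eqref{2.1} give $u\go u+(0,\cc(\xi))$ for $\xi\in\FF$. As $\cc(s\xi)=s^3\cc(\xi)$, we obtain $\cc(\xi)\in\FF$. Thus $\FF\supset\HH(\infty)\supset\ZZ$.

\emph{Step 2. Functions of $z$.} By \eqref{bmm}, the space $\HH(\infty)$ contains
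\begin{equation}\label{2.3}
\zeta_q=2\p_z\big(\sin z\sin(q+1)z\big)=(q+2)\sin(q+2)z-q\sin qz,\qquad q\ge1 .
\end{equation}
We have $\Phi_{s\zeta_q}(u)=u-s(0,L_2\zeta_q+D_v\zeta_q)$. The function $D_v\zeta_q=-(\p_z^{-1}\diver v)\p_z\zeta_q$ belongs to $\ZZ\subset\FF$, so \eqref{2.2} shows that $L_2\zeta_q\in\FF$. Since $\mu_2>0$, the function $\sin qz$ is a linear combination of $\zeta_q$ and $L_2\zeta_q$. Hence $\FF$ contains every $e_{m,p}$, and $\FF=\VV_2$.
\end{proof}

\subsubsection{Controllability of the velocity}

Set $b(v,v')=\Pi(D_vv'+D_{v'}v)$. The following fact is essentially contained in \cite[Section 5]{BGN}; we give a short proof by duality.

\begin{lemma}\label{L:vel}
Let $\ell$ belong to the $L^2$-closure of $\VV_1$ and be orthogonal to all the vectors $Qe_{m,p}$ and $b(Qe_{m,p},Qe_{n,q})$. Then $\ell=0$.
\end{lemma}

\begin{proof}
Orthogonality to the vectors $Qe_{m,p}$ shows that $\diver\ell$ is independent of $z$. Its vertical average is zero, so $\diver\ell=0$. Since $Q\xi$ is a horizontal gradient and $\p_zQ\xi=-\nabla\xi$,
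\[
b(Q\xi,Q\xi')=\Pi\big(\nabla(Q\xi\cdot Q\xi')-(W\xi)\nabla\xi'-(W\xi')\nabla\xi\big).
\]
Fix $k\in\Z^2$ and $q\ge1$, and put $\gamma=\int_{\T^3}\ell\,e_{k,q}\sin z\in\mathbb C^2$. Then $k\cdot\gamma=0$. Taking $\xi=e_{m,1}$ and $\xi'=e_{k-m,q}$, we get
\[
\big(q^{-2}|k-m|^2-|m|^2\big)\,(m\cdot\gamma)=0\qquad\text{for all }m\in\Z^2 .
\]
Unless $(k,q)=(0,1)$, the first factor is a non-zero polynomial in $m$, so $\gamma=0$. Therefore $\ell\sin z$ is a constant vector times $\sin z$. Thus $\ell$ is constant, and it vanishes because its mean is zero.
\end{proof}

\begin{proposition}\label{P:all}
If $\HH$ is saturating, then $u\go u'$ for all $u,u'\in\VV$.
\end{proposition}

\begin{proof}
By Proposition \ref{P:temp}, the temperature can be reset to any smooth value. Let $\FF_1$ be the set of $\zeta\in\VV_1$ such that $u\go u+(s\zeta,0)$ for all $u\in\VV$ and $s\in\R$. It is an $L^2$-closed subspace of $\VV_1$. Using $u\go\Phi_\xi(u)$ and resetting the temperature, we obtain $Q\VV_2\subset\FF_1$.

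Similarly, \eqref{Ld} and \eqref{2.1}, with a reset of the temperature, give $u\go u-(B(\zeta),0)$ for $\zeta\in\FF_1$. Let $\xi=c\sin pz$ and $\xi'=c'\sin qz$, where $c,c'$ are harmonics. By \eqref{cm},
\[
B(Q\xi-sQ\xi')=-s\,b(Q\xi,Q\xi'),\qquad s\in\R,
\]
so $b(Q\xi,Q\xi')\in\FF_1$. Lemma \ref{L:vel} now gives $\FF_1=\VV_1$.
\end{proof}

\subsubsection{Completion of the proof}

By density, we may assume that $u_1\in\VV$. Choose $t_0\in(0,T)$ such that $\|S_t(u_1,0)-u_1\|_k<\e/2$ for $t\le t_0$. The state $u_*=S_{T-t_0}(u_0,0)$ is smooth. By Proposition \ref{P:all}, there are $\tau_n\to0$ and $\HH$-valued controls $\eta_n$ such that $u_n'=S_{\tau_n}(u_*,\eta_n)\to u_1$ in $L^2$. Lemma \ref{L:stab} gives
\[
\|S_{t_0-\tau_n}(u_n',0)-S_{t_0-\tau_n}(u_1,0)\|_k\to0 .
\]
For large $n$, the required control is $\eta_n$ shifted to $[T-t_0,T-t_0+\tau_n]$ and extended by zero. \qed

\section{Controllability of the linearized system}\label{S3}

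Call a function $\alpha\in L^\infty(J_1,\R)$ \emph{observable} if there is no non-trivial interval on which it agrees almost everywhere with a continuous function. This is a scalar variant of a notion from \cite{KNS}, and we use it as in \cite{KNS,BGN}. A prime on a map $\VV\to\VV$ denotes its derivative.

\begin{theorem}\label{T:lin}
Let $\HH=\R\phi$ be saturating, $\alpha$ observable, $u_0\in H^1$, and $u(t)=S_t(u_0,\alpha\phi)$. Consider the problem
\[
\p_t\tilde u=F'(u(t))\tilde u+g(t)\hat\phi,\qquad\tilde u(0)=0 .
\]
As $g$ ranges over $C_c^\infty((0,1),\R)$, the vectors $\tilde u(1)$ form a dense subspace of $H^k$, for every $k\ge0$.
\end{theorem}

\begin{proof}
Let $\psi_*$ be an element of the dual of $H^k$ that annihilates these vectors. Solve the adjoint problem $\dot\psi=-F'(u)^*\psi$, $\psi(1)=\psi_*$. It is parabolic backwards in time, with lower-order terms of order at most one and spatially smooth coefficients. Hence, on $(0,1)$, both $u$ and $\psi$ are locally Lipschitz with values in every Sobolev space. By duality, $\lag\psi(t),\hat\phi\rag=0$ on $(0,1)$. It suffices to prove that $\psi=0$ there.

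\emph{Step 1. Brackets.} Let $\mathfrak L$ be the Lie algebra of polynomial maps $\VV\to\VV$ generated by $F$ and the constant maps $\hat\xi$, $\xi\in\VV_2$, with bracket $[Y,Z]=Z'Y-Y'Z$. Put
\begin{align*}
\mathfrak I&=\{Z\in\mathfrak L:\lag\psi(t),Z(u(t))\rag=0\text{ for }0<t<1\},\\
\mathfrak J&=\{Y\in\mathfrak L:[Y,\mathfrak I]\subset\mathfrak I\}.
\end{align*}
For $Z\in\mathfrak I$, differentiation in time gives
\[
\lag\psi,[F,Z](u)\rag+\alpha\,\lag\psi,[\hat\phi,Z](u)\rag=0\qquad\text{almost everywhere.}
\]
Both scalar products are continuous in $t$, so both vanish by observability. Thus $F,\hat\phi\in\mathfrak J$. By the Jacobi identity, $\mathfrak J$ is a Lie algebra. Consequently, $\mathfrak K=\mathfrak I\cap\mathfrak J$ is an ideal of $\mathfrak J$, and it contains $\hat\phi$.

\emph{Step 2. The space $\EE=\{\xi\in\VV_2:\hat\xi\in\mathfrak K\}$ is stable.} This space is defined by the equations
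\[
\lag\psi(t),\hat\xi\rag=0,\qquad\lag\psi(t),Z'(u(t))\hat\xi\rag=0,\qquad Z\in\mathfrak I,\quad0<t<1 .
\]
The operator $Z'(u(t))$ is built from Fourier multipliers of polynomial growth and multiplications by smooth functions. Its adjoint therefore maps $\psi(t)$ to a smooth function, and $\EE$ is $L^2$-closed.

For $\xi,\xi'\in\EE$, we have $X_\xi=[\hat\xi,F]\in\mathfrak K$ and $[X_\xi,X_{\xi'}]=(0,\bb(\xi,\xi'))\in\mathfrak K$. The left-hand side of \eqref{1.6} is the pull-back of $F$ by the flow of $X_\xi$. Its coefficient of $A^j$ is thus $\ad_{X_\xi}^jF/j!$, which belongs to $\mathfrak K$ for $j\ge1$. From \eqref{1.6} we read off
\begin{equation}\label{3.1}
\pi_1\ad_{X_\xi}^2F=-2\nn(\xi),\qquad\ad_{X_\xi}^3F=(0,6\cc(\xi)).
\end{equation}
So $\EE$ is stable, and it contains $\HH(\infty)$.

\emph{Step 3. Conclusion.} The function $\pi_2\psi(t)$ is orthogonal to $\ZZ$ and to the functions $\zeta_q$ in \eqref{2.3}. Since $X_{\zeta_q}\in\mathfrak I$, it is also orthogonal to $L_2\zeta_q$. Hence $\pi_2\psi=0$.

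For $\xi\in\ZZ$, the inclusions $X_\xi,\ad^2_{X_\xi}F\in\mathfrak I$ and \eqref{3.1} now show that $\pi_1\psi(t)$ is orthogonal to $Q\xi$ and $\nn(\xi)$. As $Q\ZZ=Q\VV_2$, it is orthogonal to $B(Q\xi)$ too. Polarization and Lemma \ref{L:vel} give $\pi_1\psi=0$.
\end{proof}

\section{Ergodicity}\label{S4}

We use the following reduction from \cite[Section 4]{BGN}.

\begin{quote}\itshape
Let $h=0$, and let $\eta$ be a Haar noise with values in a finite-dimensional subspace of $\VV_2$. Assume that its coefficients have a Lipschitz density with bounded support that is positive at $0$. Suppose that, for each $u_0\in H^6$, the derivative of $S_1(u_0,\eta)$ with respect to $\eta$ almost surely has dense image in $H^2$. Then $(u(n))$ has a unique stationary measure on $H^1$, and its laws converge to this measure exponentially fast in the dual-Lipschitz metric, uniformly on bounded sets of initial states.
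\end{quote}

This is what Theorem 4.1, Lemma 4.2, the proof of Theorem 4.3, and Corollary 4.4 of \cite{BGN} establish, on the basis of \cite[Theorem 1.1]{KNS} and \cite{Bou}. The density assumption is their Condition (H$_3$). Their saturation and observability hypotheses are used only to check that condition.

\begin{proof}[Proof of Theorem C]
The series \eqref{0.6} converges uniformly, so $\alpha$ has one-sided limits everywhere. Its jump at $(l+\frac12)2^{-j}$ is the sum of $-2(j+1)^{-q}\beta_{jl}$ and a random variable independent of $\beta_{jl}$. Almost surely, all these jumps are non-zero, and then $\alpha$ is observable. The line $\R\phi$ is saturating by Theorem \ref{T:gen} below. Theorem \ref{T:lin} gives the first assertion, and the reduction above gives the rest.
\end{proof}

\section{Saturating subspaces}\label{S5}

\subsection{Fast vertical oscillations}

Let $N$ run over an infinite subset of $\N$, and let $s\in\Z$. We say that a sequence of smooth functions $g_N$ on $\T^3$ belongs to $\OO^s$ if
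\[
\|\p_x^{l_1}\p_y^{l_2}\p_z^{l_3}g_N\|_{L^\infty}\le C_lN^{s+l_3}\qquad\text{for all }l_1,l_2,l_3\ge0 .
\]
It belongs to the smaller class $\PP^s$ if $g_N=N^s(a_N\sin Nz+b_N\cos Nz)$ with $a_N,b_N$ bounded in $C^\infty(\T^3)$. These classes obey two rules.
\begin{itemize}
\item[(R1)] The operators $\nabla$, $\p_z^{-1}$, $\Pi$ preserve $\OO^s$. The operator $\p_z$ maps $\OO^s$ to $\OO^{s+1}$, and $\OO^s\OO^{s'}\subset\OO^{s+s'}$.
\item[(R2)] The operators $\nabla$, $\Pi$, and multiplication by a fixed smooth function preserve $\PP^s$. The operator $\p_z^{\pm1}$ maps $\PP^s$ to $\PP^{s\pm1}$. Modulo $\PP^{s\pm1-1}$, it acts only on the factors $\sin Nz$ and $\cos Nz$.
\end{itemize}
Only the claims about $\Pi$ and $\p_z^{-1}$ need comment. We apply $\Pi$ only to even fields, where it changes just the vertical average, by a bounded Fourier multiplier. For a sequence in $\OO^s$, that average is $O(N^s)$ in $C^\infty(\T^2)$. For a sequence in $\PP^s$, it decays in $C^\infty$ faster than any power of $N$. Such a rapidly decaying sequence lies in every $\PP^{s'}$, as one sees on multiplying it by $\sin^2Nz+\cos^2Nz$. The operator $\p_z^{-1}$ is bounded on $L^\infty$ and commutes with derivatives. For its action on $\PP^s$, expand $a_N,b_N$ in Fourier series in $z$ and use
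\[
|(N+p)^{-1}-N^{-1}|\le|p|(1+|p|)N^{-2},\qquad p\in\Z\setminus\{-N\}.
\]

By (R2), $Q$ and $W$ map $\PP^s$ to $\PP^{s-1}$ and $\PP^{s-2}$. For sequences in $\VV_2$, we therefore have
\begin{equation}\label{5.1}
\bb(\OO^s,\OO^{s'})\subset\OO^{s+s'+1},\qquad\bb(\PP^s,\PP^{s'})\subset\OO^{s+s'-1}.
\end{equation}
Moreover, if $\xi\in\VV_2$ is fixed and $g_N\in\PP^s$, then
\begin{equation}\label{5.2}
\bb(\xi,g_N)-(W\xi)\,\p_zg_N\in\PP^s .
\end{equation}

\begin{lemma}\label{L:osc}
Let $a,b\in C^\infty(\T^3)$, with $a$ even and $b$ odd in $z$. Let $g_N,\tilde g_N\in\VV_2$ be such that $g_N-a\sin Nz$ and $\tilde g_N-b\cos Nz$ belong to $\PP^{-1}+\OO^{-3}$. Then, uniformly on $\T^3$,
\[
N\bb(g_N,\tilde g_N)=\tfrac12\Delta(ab)+\tfrac12(a\Delta b-b\Delta a)\cos2Nz+O(N^{-1}).
\]
In particular, a stable subspace containing all $g_N$ and $\tilde g_N$ contains $\Delta(ab)$.
\end{lemma}

\begin{proof}
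Taking odd parts, we may assume that each remainder is odd in $z$. By \eqref{5.1}, the remainders contribute $O(N^{-1})$. So let $g_N=a\sin Nz$ and $\tilde g_N=b\cos Nz$. Up to terms of lower order,
\begin{align*}
Qg_N&=N^{-1}\nabla a\cos Nz,& Wg_N&=-N^{-2}\Delta a\sin Nz,\\
Q\tilde g_N&=-N^{-1}\nabla b\sin Nz,& W\tilde g_N&=-N^{-2}\Delta b\cos Nz .
\end{align*}
Hence $N\bb(g_N,\tilde g_N)=\nabla a\cdot\nabla b+b\Delta a\sin^2Nz+a\Delta b\cos^2Nz+O(N^{-1})$, which is the stated formula. The last assertion follows by passing to the weak limit.
\end{proof}

\subsection{A generic line is saturating}

\begin{theorem}\label{T:gen}
There is a residual set $\GG\subset\VV_2$ such that $\R\phi$ is saturating for every $\phi\in\GG$.
\end{theorem}

We use only the following elements of the stable subspace generated by $\phi$:
\[
\xi_2(\phi)=2\cc(\phi),\qquad\xi_{j+1}(\phi)=\bb(\phi,\xi_j(\phi)),\qquad\omega_j(\phi)=\bb(\xi_j(\phi),\xi_{j+1}(\phi)),
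\]
where $j\ge2$. Each of them is a continuous polynomial map of $\phi\in\VV_2$.

\begin{lemma}\label{L:amp}
Let $\phi\in\VV_2$ and $w=W\phi$. Let $\chi_N=g\sin Nz$, where $g$ is smooth and even in $z$. For integers $j\ge2$ and $r\ge0$,
\[
\xi_j(\phi+N^{-r}\chi_N)-\xi_j(\phi)-N^{-r}w^j\p_z^j\chi_N\in\PP^{j-1-r}+\OO^{j-2r}.
\]
\end{lemma}

\begin{proof}
Each term of $\xi_j$ is formed from products, horizontal derivatives, $\p_z^{-1}$, $\Pi$, and at most $j$ applications of $\p_z$. By (R1), the terms of degree at least two in $N^{-r}\chi_N$ belong to $\OO^{j-2r}$.

Let $\dot\xi_j$ be the derivative of $\xi_j$ at $\phi$ in the direction $\chi_N$. It remains to show that
\begin{equation}\label{5.3}
\dot\xi_j-w^j\p_z^j\chi_N\in\PP^{j-1}.
\end{equation}
In the derivative of $\xi_2(\phi)=D_{Q\phi}D_{Q\phi}\phi-2D_{\nn(\phi)}\phi$, two applications of $\p_z$ can fall on $\chi_N$ only in the term $D_{Q\phi}D_{Q\phi}\chi_N$. So (R2) gives \eqref{5.3} for $j=2$. Next,
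\[
\dot\xi_{j+1}=\bb(\phi,\dot\xi_j)-\bb(\xi_j(\phi),\chi_N).
\]
By \eqref{5.2}, the second term belongs to $\PP^1$, and the first equals $w\,\p_z\dot\xi_j$ modulo $\PP^j$. This proves \eqref{5.3} by induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:gen}]
We take $\GG=\GG_1\cap\GG_2$, where the two residual sets are defined in Steps 1 and 2.

\emph{Step 1. Points of continuity.} Let $R(\phi)$ be the closed span in $L^2(\T^3)$ of the functions $\omega_j(\phi)$, $j\ge2$. For $\ell\in L^2$, let $d_\ell(\phi)$ be the distance from $\ell$ to $R(\phi)$. As an infimum of continuous functions, $d_\ell$ is upper semicontinuous on $\VV_2$. By Baire's theorem, its points of continuity form a residual set.

Let $\GG_1$ be the intersection of these sets over a countable dense family of $\ell$. Since $|d_\ell-d_{\ell'}|\le\|\ell-\ell'\|$, every $d_\ell$ is continuous at every point of $\GG_1$. We claim that, for $\phi\in\GG_1$,
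\begin{equation}\label{5.4}
\phi_j\to\phi\text{ in }\VV_2,\quad g_j\in R(\phi_j),\quad g_j\rightharpoonup g\text{ in }L^2\quad\Longrightarrow\quad g\in R(\phi).
\end{equation}
Indeed, let $\ell\perp R(\phi)$, and let $\ell_j$ be the orthogonal projection of $\ell$ onto $R(\phi_j)$. Then $\|\ell_j\|^2=\|\ell\|^2-d_\ell(\phi_j)^2\to0$. The sequence $g_j$ is bounded, so $\lag\ell,g\rag=\lim\lag\ell_j,g_j\rag=0$.

\emph{Step 2. Regular levels.} Let $\Sigma(\phi)$ be the compact set of $z\in[0,\pi]$ such that $W\phi(\cdot,z)$ and $\nabla W\phi(\cdot,z)$ have a common zero. Let $\GG_2$ be the set of $\phi$ for which $\Sigma(\phi)$ has Lebesgue measure zero.

By compactness, any open set containing $\Sigma(\phi)$ contains $\Sigma(\tilde\phi)$ for $\tilde\phi$ close to $\phi$. So the condition $|\Sigma(\phi)|<1/n$ is open, and $\GG_2$ is a $G_\delta$ set.

To see that it is dense, put $\phi^s=\phi+(s_1\cos x+s_2\sin x)\sin z$ for $s\in\R^2$. For fixed $z\in(0,\pi)$, the map
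\[
(\x,s)\mapsto W\phi^s(\x,z)=W\phi(\x,z)+(s_1\cos x+s_2\sin x)\sin z
\]
is a submersion. The parametric form of Sard's theorem gives $z\notin\Sigma(\phi^s)$ for almost every $s$. By Fubini's theorem, $\phi^s\in\GG_2$ for almost every $s$.

\smallskip
From now on, fix $\phi\in\GG$. Set $\HH=\R\phi$, $\EE=\HH(\infty)$, $w=W\phi$, and $\Omega=\T^2\times(0,\pi)$. Note that $R(\phi)\cap\VV_2\subset\EE$. Let $\YY$ be the space of $Y\in C_c^\infty(\Omega)$ such that the odd extension of $\Delta Y$ belongs to $\EE$.

\emph{Step 3. Away from the zeros of $w$.} Let $a$ be smooth, even in $z$, and compactly supported in $\{w\ne0\}$. For a multiple $j\ge8$ of $4$, put
\[
\phi_{j,N}=\phi+N^{3-j}w^{-j}a\sin Nz\in\VV_2 .
\]
Apply Lemma \ref{L:amp} to $\xi_j$ and $\xi_{j+1}$, with $r=j-3$ and $g=w^{-j}a$. It shows that the sequences
\[
N^{-3}\xi_j(\phi_{j,N})-a\sin Nz,\qquad N^{-4}\xi_{j+1}(\phi_{j,N})-wa\cos Nz
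\]
belong to $\PP^{-1}+\OO^{-3}$. By Lemma \ref{L:osc},
\begin{equation}\label{5.5}
N^{-6}\omega_j(\phi_{j,N})=\tfrac12\Delta(wa^2)+\tfrac12\big(a\Delta(wa)-wa\Delta a\big)\cos2Nz+O(N^{-1}).
\end{equation}
On the right-hand side, only the remainder depends on $j$. For fixed $j$, we also have $\|\phi_{j,N}-\phi\|_{C^{j-4}}=O(N^{-1})$.

Choose $N=N_j\ge j$ so large that this norm and the remainder in \eqref{5.5} are at most $1/j$. As $j\to\infty$, we have $\phi_{j,N_j}\to\phi$ in $\VV_2$, and the functions \eqref{5.5} converge weakly to $\frac12\Delta(wa^2)$. By \eqref{5.4}, $\Delta(wa^2)\in\EE$.

Polarization gives $\Delta(wa\tilde a)\in\EE$ for any two such functions $a,\tilde a$. Given $Y\in C_c^\infty(\Omega\cap\{w\ne0\})$, extended oddly, take $a=Y/w$ and $\tilde a=1$ on the support of $Y$. This proves that
\begin{equation}\label{5.6}
C_c^\infty(\Omega\cap\{w\ne0\})\subset\YY .
\end{equation}

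\emph{Step 4. Multiples of $w^2$.} Let $\kappa\in C^\infty(\R)$ vanish near $0$ and equal $1$ outside $[-1,1]$, and let $\psi\in C_c^\infty(\Omega)$. By \eqref{5.6}, $\kappa(w/\delta)w^2\psi\in\YY$ for $0<\delta\le1$. The Laplacians of these functions are uniformly bounded. As $\delta\to0$, they converge to $\Delta(w^2\psi)$ at every point where $w\ne0$. The set $\{w=0\}$ has measure zero, because $\phi\in\GG_2$. So the convergence holds in $L^2$, and
\begin{equation}\label{5.7}
w^2C_c^\infty(\Omega)\subset\YY .
\end{equation}

\emph{Step 5. Across the zeros of $w$.} Take a point of $\Omega$ where $w=0$ and $z\notin\Sigma(\phi)$. At this point, $\Delta(w^2)=2|\nabla w|^2>0$. Choose a neighbourhood $U\Subset\Omega$ on which neither $\nabla w$ nor $\Delta(w^2)$ vanishes, and a function $\beta\in C_c^\infty(\Omega)$ equal to $1$ on $U$.

For $\psi\in C_c^\infty(U)$, let $a$ be the even extension of $\Delta(w^2\psi)$ and $b$ the odd extension of $\Delta(w^2\beta)$. The operator $\Delta$ commutes with multiplication by functions of $z$. Hence \eqref{5.7} gives $a\sin Nz,\ b\cos Nz\in\EE$, and Lemma \ref{L:osc} yields
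\begin{equation}\label{5.8}
\Delta(w^2)\,\Delta(w^2\psi)\in\YY\qquad\text{for }\psi\in C_c^\infty(U).
\end{equation}
For $\psi_0,\psi_1\in C_c^\infty(U)$, we have
\begin{align*}
\Delta(w^2\psi_0)&\in2|\nabla w|^2\psi_0+w\,C_c^\infty(U),\\
\Delta(w^3\psi_1)&\in6w|\nabla w|^2\psi_1+w^2C_c^\infty(U).
\end{align*}
Choosing first $\psi_0$ and then $\psi_1$, we can write any element of $C_c^\infty(U)$ as $\Delta(w^2\psi)+w^2\tilde\psi$ with $\psi,\tilde\psi\in C_c^\infty(U)$. Apply this to $Y/\Delta(w^2)$, where $Y\in C_c^\infty(U)$. Then \eqref{5.7} and \eqref{5.8} give $Y\in\YY$.

Using \eqref{5.6} and a partition of unity, we conclude that $\YY\supset C_c^\infty(\T^2\times I)$, where $I=(0,\pi)\setminus\Sigma(\phi)$. Thus $\EE$ contains the odd extension of $e^{im\cdot\x}g(z)$ for all $m\ne0$ and $g\in C_c^\infty(I)$. The set $I$ is open and has full measure, so $\EE\supset\ZZ$.
\end{proof}

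\subsection{Subspaces spanned by Fourier modes}

\begin{lemma}\label{L:prod}
Let $\EE$ be a stable subspace containing $c\sin pz$ and $c'\sin pz$, where $c,c'$ are harmonics and $p\ge1$. Then $\Delta(cc'\,W\xi)\in\EE$ for every $\xi\in\EE$.
\end{lemma}

\begin{proof}
By \eqref{cm}, $\EE$ contains $c\sin Nz$ and $c'\sin Nz$ for $N=3^jp$, $j\ge0$. By \eqref{5.2}, the element $\tilde g_N=N^{-1}\bb(\xi,c'\sin Nz)$ of $\EE$ equals $c'(W\xi)\cos Nz$ modulo $\PP^{-1}$. Apply Lemma \ref{L:osc} with $g_N=c\sin Nz$.
\end{proof}

We say that $\EE$ \emph{splits} if $\Delta W\EE\subset\EE$. In that case, whenever $\EE$ contains a trigonometric polynomial, it contains its components in the eigenspaces of $\Delta W$. Since
\[
-\Delta We_{m,p}=|m|^4p^{-2}e_{m,p},
\]
this separates the vertical frequencies for each fixed $m\ne0$.

\begin{theorem}\label{T:lattice}
If $\Lambda_\KK=\Z^3$, then $\HH_\KK$ is saturating. If $\Lambda_\KK\ne\Z^3$ and $h=0$, then the states reachable from $0$ by $\HH_\KK$-valued controls are not dense in $H^0$.
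\end{theorem}

\begin{proof}
\emph{Step 1. The obstruction.} Let $h=0$ and $\Lambda_\KK\ne\Z^3$. The map $F$ is built from Fourier multipliers and products, so it preserves the functions with Fourier spectrum in the group $\Lambda_\KK$. The Fourier--Galerkin approximations starting from $0$ have spectrum in $\Lambda_\KK$, and therefore so does the solution. Since $\Z^2\times\N$ generates $\Z^3$, it has an element $(m,p)\notin\Lambda_\KK$. By symmetry, none of the vectors $(\pm m,\pm p)$ lies in $\Lambda_\KK$. So the temperature remains orthogonal to $\cos(m\cdot\x)\sin pz$.

\smallskip
Now assume that $\Lambda_\KK=\Z^3$. Put $\EE=\HH_\KK(\infty)$ and
\[
\aA=\{(m,p)\in\Z^2\times\N:m\ne0,\ e_{m,p}\in\EE\}.
\]
The set $\aA$ is non-empty and invariant under $m\mapsto-m$. Lemma \ref{L:prod} and the identity $\cos^2+\sin^2=1$ show that $\EE$ splits. We must prove that $\aA$ contains all $(m,p)$ with $m\ne0$.

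\emph{Step 2. Vertical frequencies.} Let $(m,p)\in\aA$ and $(n,q)\in\KK$. If $n=0$, then $e_{m,p}\cos qz\in\EE$ by \eqref{bz}. Splitting gives
\begin{equation}\label{5.9}
(m,p\pm q)\in\aA\qquad\text{whenever }p\pm q>0 .
\end{equation}
If $n\ne0$, then $e_{-n,3q}\in\EE$ by \eqref{cm}, and $\p_z(\sin qz\sin3qz)\in\EE$ by \eqref{bmm}. Formula \eqref{bz} then shows that $\EE$ contains
\[
4e_{m,p+4q}+4e_{m,p-4q}-e_{m,p+2q}-e_{m,p-2q}.
\]
Two of these terms may be proportional, but their coefficients then have absolute values $4$ and $1$, so they do not cancel.

In both cases, $(m,p\pm2q)\in\aA$ whenever $p\pm2q>0$. The numbers $q$ occurring in $\KK$ have greatest common divisor $1$. Making the upward steps before the downward ones, we obtain $(m,p')\in\aA$ for every $p'\ge1$ with $p'\equiv p\pmod2$.

\emph{Step 3. Horizontal frequencies.} Let $\bar\aA$ and $\bar\KK$ be the images of $\aA$ and $\KK$ in $\Gamma=\Z^2\times\Z/2\Z$. The set $\bar\aA\cup\bar\KK$ is symmetric and generates $\Gamma$. Let $\Gamma_*$ be the set of elements of $\Gamma$ with non-zero component in $\Z^2$. We claim that
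\begin{equation}\label{5.10}
\gamma\in\bar\aA,\quad\gamma'\in\bar\aA\cup\bar\KK,\quad\gamma+\gamma'\in\Gamma_*\quad\Longrightarrow\quad\gamma+\gamma'\in\bar\aA .
\end{equation}
If $\gamma'\notin\Gamma_*$, this is \eqref{5.9}. Otherwise, represent $\gamma,\gamma'$ by $(m,p),(n,q)\in\aA$. By \eqref{bmn}, the coefficient of $e_{m+n,p+q}$ in $\bb(e_{m,p},e_{n,q})$ is
\[
\frac12\Big(\frac{q|m|^2}{p^2}-\frac{p|n|^2}{q^2}+\frac{m\cdot n}q-\frac{m\cdot n}p\Big).
\]
Step 2 allows us to take $q$ so large that this number is non-zero. Splitting then proves \eqref{5.10}.

Fix $\gamma_0\in\bar\aA$. By \eqref{5.10} and symmetry, $j\gamma_0\in\bar\aA$ for all $j\ne0$. Write a given $\gamma\in\Gamma_*$ as $\gamma_1+\dots+\gamma_r$ with $\gamma_i\in\bar\aA\cup\bar\KK$. For large $j$, all partial sums of
\[
j\gamma_0+\gamma_1+\dots+\gamma_r+(-j\gamma_0)
\]
lie in $\Gamma_*$. Hence $\gamma\in\bar\aA$, and Step 2 completes the proof.
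\end{proof}

\subsection{An explicit saturating plane}

\begin{theorem}\label{T:two}
The span $\HH$ of the two functions \eqref{0.4} is saturating.
\end{theorem}

\begin{proof}
Put $\EE=\HH(\infty)$. We first show, using only the function $\cos x\sin z$, that $\EE$ splits. By Lemma \ref{L:prod}, $\EE$ is invariant under the operator $K\xi=-\Delta(\cos^2x\,W\xi)$. Applying $K$ to $\cos x\sin z$, we obtain $\cos3x\sin z\in\EE$. Applying it to the latter function, we obtain $\cos5x\sin z\in\EE$.

By \eqref{bmn},
\[
\bb(\cos jx\sin z,\cos x\sin z)=\tfrac12(j^2-1)\cos jx\cos x\sin2z .
\]
Taking $j=3,5$, we see that $\EE$ contains
\[
g_1=(\cos2x+\cos4x)\sin2z,\qquad g_2=(\cos4x+\cos6x)\sin2z .
\]
Since $Wg_1=(\cos2x+4\cos4x)\sin2z$, a direct computation gives
\[
Kg_1=6\cos2x\sin2z+36g_2 .
\]
Thus $\cos2x\sin2z\in\EE$. Lemma \ref{L:prod} now applies to each of the three products in the identity
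\[
\cos^2x+\cos^22x-\cos x\cos3x=1,
\]
so $\EE$ splits.

The four summands of the second function in \eqref{0.4} are eigenfunctions of $-\Delta W$ with eigenvalues $0,1,\frac14,\frac19$. Hence each of them belongs to $\EE$. If $c$ is a harmonic, $p\ge2$, and $c\sin pz\in\EE$, then \eqref{bz} with $\zeta=\sin z$ and splitting give $c\sin(p-1)z\in\EE$. Therefore $\EE$ contains the five functions \eqref{0.5}, and Theorem \ref{T:lattice} gives $\EE\supset\ZZ$.
\end{proof}

\section{Proof of Proposition \ref{P:lim}}\label{S6}

All four limits follow from one estimate, in which the velocity and the temperature have different weights.

\begin{lemma}\label{L:app}
For every $M\ge1$, there is $C>0$ with the following property. Let $\lambda\ge1$ and $0<\tau\le M\lambda^{-2}$. Let $\bar u=(\bar v,\bar\theta)\in C^1(J_\tau,\VV)$ satisfy $\|\bar v\|_3\le M\lambda$ and $\|\bar\theta\|_3\le M\lambda^2$ on $J_\tau$. For a control $\eta$, put
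\[
(r_1,r_2)=\p_t\bar u-F(\bar u)-\hat\eta,\qquad\varrho=\int_0^\tau\big(\lambda\|r_1\|_3+\|r_2\|_3\big)\,dt .
\]
If $C\varrho<\lambda^2$, then $(\delta_1,\delta_2)=S_t(\bar u(0),\eta)-\bar u(t)$ satisfies
\[
\lambda\|\delta_1\|_3+\|\delta_2\|_3\le C\varrho\qquad\text{on }J_\tau .
\]
\end{lemma}

\begin{proof}
The error is smooth in space, vanishes at $t=0$, and solves
\begin{align*}
\p_t\delta_1+L_1\delta_1+r_1&=-\Pi\big(D_{\bar v+\delta_1}\delta_1+D_{\delta_1}\bar v+f\delta_1^\bot\big)-Q\delta_2,\\
\p_t\delta_2+L_2\delta_2+r_2&=-D_{\bar v+\delta_1}\delta_2-D_{\delta_1}\bar\theta .
\end{align*}
Set $E=(\lambda^2\|\delta_1\|_3^2+\|\delta_2\|_3^2)^{1/2}$. Since $H^2(\T^3)$ is an algebra, $\|D_vg\|_2\le C_0\|v\|_3\|g\|_3$. As long as $\|\delta_1\|_3\le\lambda$, the two right-hand sides are therefore bounded in $H^2$ by $C_1E$ and $C_1\lambda E$, respectively, with $C_1=C_1(M)$.

Take the $H^3$ scalar products of the equations with $\lambda^2\delta_1$ and $\delta_2$. Use $|\lag g,\delta_i\rag_{H^3}|\le\|g\|_2\|\delta_i\|_4$, and absorb the $H^4$-norms in the dissipation. This gives
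\[
\frac d{dt}E^2\le C_2\lambda^2E^2+2E\big(\lambda\|r_1\|_3+\|r_2\|_3\big).
\]
As $\lambda^2\tau\le M$, Gronwall's inequality yields $E\le e^{C_2M}\varrho$. Take $C=2e^{C_2M}$. The assumption $C\varrho<\lambda^2$ then gives $\|\delta_1\|_3<\lambda/2$, so by continuity the estimate holds on all of $J_\tau$.
\end{proof}

We apply the lemma four times, with $M$ independent of $A\ge1$. The symbols $O(\cdot)$ for functions refer to any fixed Sobolev norm and are uniform in $t\in J_\tau$. In each case, $C\varrho<\lambda^2$ for large $A$.

\emph{Limit \eqref{La}.} Take $\lambda=1$, $\tau=A^{-1}$, $\eta=A\xi$, and $\bar u=u+tA\hat\xi$. The residual is $-F(\bar u)=O(1)$, so $\varrho=O(A^{-1})$.

\emph{Limit \eqref{Lb}.} Take $\lambda=A^{1/2}$, $\tau=A^{-1}$, $\eta=0$, and $\bar u=\Phi_{tA\xi}(u)+A\hat\xi$. By \eqref{1.2}, the residual is $-F(\Phi_{tA\xi}(u))=O(1)$, so $\varrho=O(A^{-1/2})$.

\emph{Limit \eqref{Lc}.} Take $\lambda=A$, $\tau=A^{-3}$, $\eta=0$, and
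\[
\bar u=\Phi_{A\xi}(u)+t\big(-A^2\nn(\xi),\ \tfrac12A^3D_{Q\xi}D_{Q\xi}\xi\big).
\]
Then $\bar v=-AQ\xi+O(1)$ and $\bar\theta=\frac12A^2D_{Q\xi}\xi+O(A)$. So $F(\bar u)$ has the same expansion as in \eqref{1.5}. Hence $r_1=O(A)$, $r_2=O(A^2)$, and $\varrho=O(A^{-1})$. At $t=\tau$,
\[
\Phi_{-A\xi}\big(\bar u+(\delta_1,\delta_2)\big)=u+\big(-A^{-1}\nn(\xi),\ \cc(\xi)\big)+\big(\delta_1,\ \delta_2+AD_{\delta_1}\xi\big).
\]
The $L^2$-norm of the last term is at most a constant times $A\|\delta_1\|_3+\|\delta_2\|_3$, which is $O(A^{-1})$.

\emph{Limit \eqref{Ld}.} Take $\lambda=A$, $\tau=A^{-2}$, $\eta=0$, and $\bar u=u+(A\zeta-tA^2B(\zeta),0)$. Both components of the residual are $O(A)$. Thus $\varrho=O(1)$ and $\|\delta_1\|_3=O(A^{-1})$. \qed

\end{document}
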